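\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ip}{\mathcal{I}_\oplus}
\newcommand{\In}{\mathcal{I}_\ominus}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Approximate Shape Composition without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shape composition fits an image by a union of dictionary shapes minus a second union, using at most $s$ shapes in total. Known recovery guarantees need an image close to such a composition and a dictionary that is incoherent with it. We give a linear program and a rounding scheme that need neither. For every dictionary of disks and every image, they return in polynomial time a composition of $O(s)$ disks whose misfit is at most $31$ times that of the best composition of $s$ dictionary disks. The output shapes are \emph{blends}, defined by convex combinations of the dictionary's polynomials, and need not be in the dictionary. A constant factor is also attained with $s\log(2s)2^{O(\log^* s)}$ blends for smooth planar algebraic shapes of bounded degree and roundness, and with $O(s^d\log 2s)$ blends for sublevel sets of bounded-degree polynomials in a fixed dimension $d$. With $n$ disks and $N$ pixels, the same program estimates a composition in Gaussian noise of any variance $\sigma^2$ to within $O(\sigma^2s\log nN)$ pixels. When iterated, it recovers every composition of $s$ disks from $O(s\log nN)$ Gaussian measurements. Unless $\mathrm P=\mathrm{NP}$, the blends and the constant factor are unavoidable for nearly circular ellipses, and $s^{2-\epsilon}$ blends do not suffice for thin ellipses or for nearly spherical ellipsoids in $\R^3$.
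\end{abstract}

{\bf Keywords:} Shape Composition, Nonlinear Sparse Recovery, Instance Optimality, Helly's Theorem

\section{Introduction}

This paper gives a polynomial-time method, with a guarantee for every image, for describing a region by a few overlapping and occluding shapes. The model is due to Aghasi and Romberg \cite{AR13,AR15,AR16}. From a dictionary $\cS_1,\dots,\cS_n$ one forms
\begin{equation}\label{comp}
\cR=\Big(\bigcup_{j\in\Ip}\cS_j\Big)\Big\backslash\Big(\bigcup_{j\in\In}\cS_j\Big).
\end{equation}
We call $\cR$ an {\bf $s$-composition} if $|\Ip|+|\In|\le s$. The task is to find the $s$-composition that best fits an image. Exhaustive search takes time $n^{O(s)}$.

The model was proposed as a geometric counterpart of sparse recovery. That subject has three basic guarantees: the error is comparable to the best $s$-term error, noise costs $\sigma^2s\log n$, and $s\log n$ random measurements suffice. Efficient methods usually obtain them from incoherence of the dictionary. Shape dictionaries are far from incoherent, because they contain many slightly displaced copies of each prototype.

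We prove all three guarantees for disks, and nearly the same for other round planar shapes, without any incoherence. They come from one structural fact. There is a polytope of grayscale images, given by a linear program of polynomial size, that contains every $s$-composition. Each of its points can be rounded to a composition of not many more shapes, which is correct at every pixel where the grayscale value is close to $0$ or $1$. The rounding is allowed to interpolate between dictionary elements. In a family closed under this interpolation, such as all disks, the output belongs to the original model.

\subsection{Previous work and contributions}

The convex proxy of \cite{AR15,AR16} superimposes characteristic functions and bounds the $\ell_1$ norm of the coefficients. Theorem 3 of \cite{AR16} shows that it recovers a target if the image nearly separates the target from its background and every other dictionary shape obeys a coherence bound. Its objective exceeds the true energy by terms that grow with the overlap of the selected shapes \cite[\S5]{AR16}. The same paper observes that coherent dictionaries often work in practice, which its theory does not explain. Kadu, van Leeuwen and Batenburg \cite{KLB} later gave a convex program for tomography of non-overlapping shapes.

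Even without subtraction, the problem contains red-blue set cover and positive-negative partial set cover, which are hard to approximate for general set systems \cite{CDKM,Mie}. Published geometric results concern special cases. These include red-blue cover by unit squares \cite{CH} or unit disks \cite{MM}, class cover with no errors allowed \cite{CC}, and separation with outliers by two lines \cite{Gla}. We know of no earlier polynomial-time algorithm that approximates both the misfit and the number of shapes within constant factors for disks of arbitrary radii, even when $\In=\emptyset$.

On the theoretical side, Theorem~\ref{main} constructs the polytope, and Theorem~\ref{seg} deduces a constant-factor guarantee for every image. On the statistical side, Theorem~\ref{rec} treats noise and incomplete measurements for round planar dictionaries. On the computational side, Theorem~\ref{hard} shows that for general dictionaries the restrictions in Theorem~\ref{seg} cannot be removed unless $\mathrm P=\mathrm{NP}$. Our programs differ from the $\ell_1$ proxy and are much larger. We make no claim about their practical speed.

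Several ingredients are borrowed. Assignment relaxations are familiar from red-blue set cover \cite{CDKM}. Helly-type theorems are used to replace a vote of classifiers by a single member of the class in \cite{KLMY,BHMZ}. Lemma~\ref{windows} is a version of the subdivision of Arya and Malamatos \cite{AM}, and our tiles are related to Donoho's wedgelets \cite{Don}. The iteration in Theorem~\ref{rec} follows iterative thresholding with approximate projections \cite{BD,HIS}. What is new is a relaxation in which these tools control the misfit and the number of shapes together, in the presence of subtraction.

\subsection{Background on the Composition Model}

The imaging domain is the grid $D=\{1,\dots,2^J\}^d$, with $N$ pixels. An image is given through a function $\Delta=\Pi_{in}-\Pi_{ex}$ on $D$, the difference between the costs of placing a pixel inside and outside the object \cite{CV,AR16}. For $f:D\to[0,1]$ define the {\bf misfit}
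\begin{equation}\label{misfit}
M(f)=\sum_{x\in D}\Delta(x)^+f(x)+(-\Delta(x))^+\big(1-f(x)\big),
\end{equation}
and put $M(\cR)=M(\chi_\cR)$. This is the total weight $|\Delta|$ of the misclassified pixels. It differs by a constant from the energy $\sum_{x\in\cR}\Delta(x)$ minimized in \cite{AR16}.

Throughout, $\cS_j=\{x\in\R^d:p_j(x)\le0\}$, where $p_j$ is a rational polynomial of degree at most $k$ that vanishes at no pixel. The last condition can be arranged by slightly changing the constant terms. Let $h$ be the dimension of the affine hull of $p_1,\dots,p_n$. It is bounded in terms of $d$ and $k$.

A {\bf blend} is a set $\{p\le0\}$ with $p$ in the convex hull of $p_1,\dots,p_n$. For disks we take $p_j=|x-c_j|^2-r_j^2$, so $h\le3$, and every blend is a possibly degenerate disk. Likewise, blends of balls are balls. Blends of ellipses of aspect ratio at most $\kappa$ are again such ellipses, because a bound on the condition number of positive definite matrices is preserved under addition.

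A compact connected planar shape $\cS$ with smooth boundary is {\bf $\rho$-round} if two disks of radius $\diam(\cS)/\rho$ touch each boundary point, one contained in $\cS$ and one missing the interior of $\cS$. We call this radius the {\bf rolling radius}. Disks are $2$-round, and ellipses of aspect ratio $\kappa$ are $2\kappa^2$-round. Roundness is invariant under translation, rotation and scaling. It therefore covers all poses of finitely many smooth connected algebraic prototypes, convex or not. Blends of such general prototypes need not be copies of them.

Section~\ref{programs} describes the algorithm, and Section~\ref{prelim} lists the tools used to analyze it. Sections~\ref{opt}--\ref{limits} state the results, and the remaining sections prove them.

\subsection{Notation}

The parameters $d,k,\rho$ are fixed. The constants $C,c,c_0,c_1$, the constants in $O(\cdot)$, and the degrees of running times depend only on them. Running times are measured in $n$, $N$ and the input length, and we ignore the rounding of Gaussian data to finite precision. We assume $1\le s\le n$. A set is identified with the pixels it contains, except in planar geometric arguments. We write $\chi_A$ for the characteristic function of $A$, $a^+=\max(a,0)$, and $\triangle$ for symmetric difference. Finally,
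\[
K=h+2,\qquad \Gamma=K^2+K+1 .
\]
Thus $\Gamma\le31$ for disks.

\section{Convex Programming for Shape Composition}\label{programs}

We use two linear programs. The basic one applies in any dimension. The tiled one applies to round planar dictionaries and yields far fewer shapes. They share one rounding scheme.

\subsection{The Basic Program}

Both programs have a finite index set $\cT=\cT_\oplus\cup\cT_\ominus\cup\cT_0$. Each index $t$ has a window $A_t\subset D$ and a variable $y_t\ge0$. Each $t\in\cT_\oplus\cup\cT_\ominus$ also has a dictionary shape $\cS_t$ and variables $z_t(x)$, which record how far $t$ accounts for the pixel $x$. The common constraints are, for all $x,x'\in D$,
\begin{gather}
\sum_{t\in\cT}y_t\le\tau,\qquad 0\le z_t(x)\le y_t\,\chi_{A_t\cap\cS_t}(x),\label{c1}\\
f=\sum_{t\in\cT_\oplus}z_t,\qquad g=\sum_{t\in\cT_\ominus}z_t,\qquad f+g\le1,\label{c2}\\
\sum_{t\in\cT_\oplus:\,x'\in\cS_t}z_t(x)\le f(x')+g(x'),\qquad
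\sum_{t\in\cT_\ominus:\,x'\in\cS_t}z_t(x)\le g(x').\label{c3}
\end{gather}
Here $f$ stands for the composition and $g$ for the subtracted union. By \eqref{c3}, a shape used at $x$ must also be accounted for at every other pixel $x'$ that it contains. Since $x$ is fixed in each inequality, a pixel lying in many selected shapes is paid for only once.

In the {\bf basic program}, $\cT_\oplus$ and $\cT_\ominus$ each have one index per dictionary shape, $\cT_0$ is empty, every window is $D$, and $\tau=s$.

\subsection{The Tiled Program}

Let $d=2$ and let all shapes be $\rho$-round. Put $\phi(s)=s$ for a dictionary of disks, and $\phi(s)=s\,2^{C\log^*s}$ otherwise, with $C$ as required by (F4) below.

A {\bf window} is a dyadic square of pixels, or a dyadic square with one dyadic subsquare removed. A {\bf tile} of a window $A$ is a set
\[
T=\{x\in A:\ x_1\in I,\ \alpha(x_1)<x_2<\beta(x_1)\}.
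\]
Here $I$ is an interval of pixel columns. Each of $\alpha,\beta$ is either $\pm\infty$ or, for fixed $i$ and $j$, the $i$-th smallest real root of $p_j(x_1,\cdot)$, which must exist throughout $I$.

Every pair consisting of a window $A_t$ and a tile $T_t$ of it gives an index in $\cT_0$. For every dictionary shape $\cS_t\supset T_t$, it also gives one index in $\cT_\oplus$ and one in $\cT_\ominus$. Hence $|\cT|=O(n^3N^2\log 2N)$. The {\bf tiled program} consists of \eqref{c1}--\eqref{c3} with $\tau=c_1\phi(s)$, together with
\begin{equation}\label{c4}
z_t=y_t\chi_{T_t},\qquad \sum_{t\in\cT}y_t\chi_{T_t}=1,\qquad \sum_{t\in\cT}y_t\chi_{A_t}\le c_0 .
\end{equation}
The constants $c_0,c_1$ are fixed in Section~\ref{feas}. For either program, $\cP_s$ denotes the polytope of all $f$ that occur in feasible points.

\subsection{Rounding}\label{round}

Given a feasible point, define
\begin{equation}\label{XZ}
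\begin{aligned}
X_\oplus&=\{f\ge1-1/\Gamma\},& Z_\oplus&=\{f+g\le(K+1)/\Gamma\},\\
X_\ominus&=\{g\ge K/\Gamma\},& Z_\ominus&=\{g\le1/\Gamma\}.
\end{aligned}
\end{equation}
Cover $X_\oplus$ by blends that avoid $Z_\oplus$, and call their union $V_\oplus$. Cover $X_\ominus$ by blends that avoid $Z_\ominus$, and call their union $V_\ominus$. Return $\hat\cR=V_\oplus\setminus V_\ominus$.

The covers are computed as follows. The $N$ conditions $p(x)=0$ are linear in $p$, so they split the affine hull of the $p_j$ into $O(N^h)$ faces. Linear programming selects one blend from each face that meets the convex hull. This lists all pixel sets of blends. Discard those that meet the forbidden set, solve the fractional set cover problem, and round it with an $\epsilon$-net as in \cite{BG,ERS}.

\section{Preliminary Notions for Analysis}\label{prelim}

We use the following published facts.

\begin{itemize}
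\item[(F1)] {\bf Helly's theorem.} Finitely many convex sets in $\R^h$ have a common point if every $h+1$ or fewer of them do.

\item[(F2)] {\bf $\epsilon$-nets.} For ranges of bounded VC dimension, $O(\epsilon^{-1}\log(2/\epsilon))$ independent samples meet every range of probability at least $\epsilon$, with probability at least $7/8$ \cite{HW}. For weighted points and halfspaces in $\R^h$, such a net can be computed deterministically in polynomial time. If $h\le3$, one of size $O(1/\epsilon)$ can be computed \cite{Mat,BG}.

\item[(F3)] {\bf Sign patterns.} Any $\nu$ polynomials of bounded degree on $\R^d$ have $O((1+\nu)^d)$ sign patterns. A bounded number of such polynomials in the plane have a cylindrical decomposition with a bounded number of cells \cite{BPR}.

\item[(F4)] {\bf Union complexity.} Suppose that boundaries cross transversally and no three meet. A {\bf vertex} of a union is a point of its boundary that lies on the boundaries of two shapes. A union of $i$ disks has $O(i)$ vertices \cite{KLPS}. For fixed $\gamma>0$, a union of $i$ locally $\gamma$-fat planar shapes of constant description complexity has $i\,2^{O(\log^*i)}$ vertices \cite{ABES}. A shape $\cS$ is locally $\gamma$-fat if, for every disk centered in $\cS$ and not containing $\cS$ in its interior, the component of the intersection containing the center fills at least a fraction $\gamma$ of the disk.

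\item[(F5)] {\bf Well-separated pairs} \cite{CK}. For a finite $P\subset\R^2$ there are $O(|P|)$ pairs $(a_i,b_i)$ with the following property. For each ordered pair $(a,b)$ of distinct points of $P$, some $i$ has $|a-a_i|,|b-b_i|\le|a_i-b_i|/4$.

\item[(F6)] {\bf Matrix deviation} \cite{LMPV}. Let $\Phi\in\R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Let $V$ lie in the ball of radius $2$, and let $\omega(V)=\mathbb E\sup_{v\in V}|\langle\zeta,v\rangle|$ with $\zeta$ standard Gaussian. With probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in V}\big|\|\Phi v\|_2-\|v\|_2\big|\le C(\omega(V)+u)/\sqrt m .
\]
\end{itemize}

We also need two elementary properties of a round shape $\cS$ with rolling radius $\varrho$.

\smallskip
(R1) \emph{Each $x\in\cS$ lies on the boundary of a disk contained in $\cS$, of any prescribed radius at most $\varrho/2$.} Indeed, $x$ lies in a disk of radius $\varrho$ inside $\cS$: either the one centered at $x$, or the inner disk at the boundary point nearest to $x$. A suitable subdisk passes through $x$. It follows that $\cS$ is locally $1/(4\rho^2)$-fat, so a union of $i$ round shapes in general position has $O(\phi(i))$ vertices.

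\smallskip
(R2) \emph{If $\Omega$ is an open disk of radius less than $\varrho$, then $\partial\cS\cap\Omega$ and $\cS\cap\Omega$ are connected or empty.} Each component of $\partial\cS\cap\Omega$ contains a local minimizer $q$ of the distance from $\partial\cS$ to the center of $\Omega$. The center lies on the normal at $q$, at distance less than $\varrho$. The two rolling disks at $q$ then show that $q$ is the unique global minimizer. So there is at most one component. If there is one, every component of $\cS\cap\Omega$ meets it. If there is none, $\cS\cap\Omega$ is empty or equals $\Omega$.

\section{Approximate Optimality}\label{opt}

The number of output shapes is measured by
\[
\psi(s)=\begin{cases}
s&\text{for disks, with the tiled program,}\\
\phi(s)\log 2s&\text{for other $\rho$-round planar dictionaries, with the tiled program,}\\
s^d\log 2s&\text{for any dictionary in $\R^d$, with the basic program.}
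\end{cases}
\]

\begin{theorem}[Relaxation of Compositions]\label{main}
Let the dictionary consist of sublevel sets of polynomials of degree at most $k$. In each of the three cases above:
\begin{itemize}
\item[(i)] $\chi_\cR\in\cP_s$ for every $s$-composition $\cR$.
\item[(ii)] From any feasible point, the rounding scheme computes in polynomial time a composition $\hat\cR$ of $O(\psi(s))$ blends such that
\begin{equation}\label{sandwich}
\{f\ge1-1/\Gamma\}\ \subset\ \hat\cR\ \subset\ \{f>1/\Gamma\}.
\end{equation}
\end{itemize}
\end{theorem}

The rounding does not look at the image, and the number of blends is bounded independently of $n$ and $N$. The inclusions \eqref{sandwich} give the pointwise bounds
\begin{equation}\label{pointwise}
\chi_{\hat\cR}\le\Gamma f,\qquad 1-\chi_{\hat\cR}\le\Gamma(1-f).
\end{equation}
Now minimize the linear function $M$ over $\cP_s$ and round. By (i), the minimum is at most the misfit of any $s$-composition. By \eqref{pointwise}, rounding multiplies it by at most $\Gamma$. This proves the following.

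\begin{theorem}[Instance Optimality]\label{seg}
In the setting of Theorem~\ref{main}, for every $\Delta$ one can compute in polynomial time a composition $\hat\cR$ of $O(\psi(s))$ blends with
\[
M(\hat\cR)\le\Gamma\,\min\{M(\cR):\ \cR\text{ is an $s$-composition}\}.
\]
\end{theorem}

Nothing is assumed about noise, overlap, separation, or the relative sizes of the shapes. If some $s$-composition has zero misfit, then so does $\hat\cR$.

The theorem also applies to the continuous dictionary of all disks. Disks cut out $O(N^3)$ subsets of $D$, and one representative of each can be listed from the hyperplane arrangement described in Section~\ref{round}. With this list as the dictionary, the algorithm competes with every composition of $s$ disks, and returns a composition of $O(s)$ disks with at most $31$ times the optimal misfit.

\section{Recovery from Noisy and Incomplete Data}

Let $\Sigma\subset D$ be an arbitrary object, and let
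\[
e_s(\Sigma)=\min\{|\cR\triangle\Sigma|:\ \cR\text{ is an $s$-composition}\}.
\]
Under heavy noise even the true object has a large misfit, so Theorem~\ref{seg} says little. The tiled program nevertheless averages out the noise before the rounding takes place.

For $Y:D\to\R$, let $\mathrm{Fit}(Y)$ be the output of the tiled program and its rounding for the Chan--Vese choice $\Delta=(Y-1)^2-Y^2=1-2Y$. Write $\Lambda=\log(2nN)$.

\begin{theorem}[Stable Recovery]\label{rec}
Let the dictionary be planar and $\rho$-round, and fix $\Sigma\subset D$.
\begin{itemize}
\item[(a)] Let $Y=\chi_\Sigma+\xi$, where $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries. With probability at least $1-1/N$,
\[
|\mathrm{Fit}(Y)\triangle\Sigma|\le2\Gamma e_s(\Sigma)+C\sigma^2\phi(s)\Lambda .
\]
\item[(b)] Let $b=\Phi\chi_\Sigma+w$, with $\Phi$ as in (F6) and $m\ge C\psi(s)\Lambda$. Starting from $\cR_0=\emptyset$, perform $\lceil\log_2N\rceil+1$ steps of
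\[
\cR_{i+1}=\mathrm{Fit}\big(\chi_{\cR_i}+\Phi^T(b-\Phi\chi_{\cR_i})\big).
\]
With probability at least $1-2e^{-cm}$, for every $w$ the final iterate satisfies
\[
|\hat\cR\triangle\Sigma|\le8\Gamma e_s(\Sigma)+256\,\Gamma\|w\|_2^2 .
\]
With the same bound on the probability, this holds simultaneously for all $s$-compositions $\Sigma$.
\end{itemize}
\end{theorem}

In particular, every $s$-composition is recovered pixel for pixel when $\|w\|_2<1/(16\sqrt\Gamma)$. For the dictionary of all disks, the noise term is $O(\sigma^2s\log N)$ and the number of measurements is $O(s\log N)$. These are the rates familiar from $s$-sparse vectors, although the object may occupy most of the image and have a long boundary.

\section{Limits of Efficient Composition}\label{limits}

Theorem~\ref{seg} uses blends and loses a constant factor, and its near-linear size bound needs round planar shapes. Each of these restrictions is necessary.

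\begin{theorem}[Lower Bounds]\label{hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every finite dictionary of the stated kind and every $\Delta$ and $s$, a composition with misfit at most $\gamma$ times that of the best $s$-composition, in any of the following settings.
\begin{itemize}
\item[(a)] The shapes are ellipses of aspect ratio at most $2$, the output uses any number of dictionary shapes but no other blends, and $\gamma$ is any constant.
\item[(b)] The shapes are as in (a), the output uses any number of blends, and $\gamma=1+\epsilon_0$ for an absolute constant $\epsilon_0>0$.
\item[(c)] The shapes are arbitrary planar ellipses, or ellipsoids of aspect ratio at most $2$ in $\R^3$. The output uses at most $s^{2-\epsilon}$ blends, where $\epsilon>0$ and $\gamma$ are any constants.
\end{itemize}
\end{theorem}

Part (a) and Theorem~\ref{seg} together reverse the usual role of coherence. A sparse dictionary of ellipses can be intractable, and filling in the shapes between its elements makes a constant factor attainable. Part (c) shows that the exponent in $s^d\log2s$ is optimal for $d=2$.

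Some questions remain open. The lower bounds do not cover disks, for which a factor $1+\epsilon$ may be attainable. For balls in $\R^3$ we obtain $O(s^3\log2s)$ shapes and do not know the optimal exponent. The constant in $O(s)$ is large and has not been optimized. Finally, our guarantees concern the recovered region, and do not identify the dictionary elements that generated it.

\section{Proof of Theorem \ref{main}}

We first prove (ii), by showing that the two covers in Section~\ref{round} exist and are small. We then prove (i), which for the tiled program requires a geometric decomposition.

\subsection{Rounding a Feasible Point}

\begin{lemma}\label{cover}
Let $(X,Z)$ be $(X_\oplus,Z_\oplus)$ or $(X_\ominus,Z_\ominus)$, and call a blend safe if it avoids $Z$. Then $X$ has a fractional cover by safe blends of total weight $O(\tau^d)$ for the basic program, and $O(\tau)$ for the tiled program.
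\end{lemma}

\emph{Proof:} In the first case let $\cT'=\cT_\oplus$ and $\theta=(K+1)/\Gamma$, so that $K\theta=1-1/\Gamma$. In the second let $\cT'=\cT_\ominus$ and $\theta=1/\Gamma$. By \eqref{c2}, \eqref{c3} and \eqref{XZ}, all $x\in X$ and $x'\in Z$ satisfy
\begin{equation}\label{ratio}
\sum_{t\in\cT'}z_t(x)\ge K\theta,\qquad \sum_{t\in\cT':\,x'\in\cS_t}z_t(x)\le\theta .
\end{equation}

Let $\mu$ be a large constant. Independently for each $t\in\cT'$, draw a Poisson number of copies of $t$, with mean $\mu y_t$. The total number $\nu$ of copies is Poisson with mean at most $\mu\tau$. Partition the pixels into \emph{atoms} according to their membership in the sets $A_t$ and $A_t\cap\cS_t$, for all drawn $t$.

We claim that, for each $x\in X$, the atom $B$ of $x$ lies in a safe blend with probability at least $3/4$. Retain each copy of $t$ independently with probability $z_t(x)/y_t$. The number retained is Poisson with mean at least $\mu K/\Gamma$. Given this number, the retained indices are independent, with law $\pi$ proportional to $z_t(x)$. Each retained $t$ has $x\in A_t\cap\cS_t$, and hence $B\subset\cS_t$.

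If $Z'\subset Z$ has at most $h+1$ points, then \eqref{ratio} gives
\[
\pi\{t:\ \cS_t\cap Z'=\emptyset\}\ge1-\frac{h+1}{K}=\frac1K .
\]
In terms of the polynomial defining $\cS_t$, these ranges are intersections of at most $h+1$ halfspaces in $\R^h$. They have bounded VC dimension. By (F2), for large enough $\mu$ the following holds with probability at least $3/4$: every such $Z'$ is avoided by a retained shape.

On this event, consider the convex sets
\[
\{p\in\operatorname{conv}(p_1,\dots,p_n):\ p\le0\text{ on }B,\ p(x')>0\},\qquad x'\in Z .
\]
Any $h+1$ or fewer of them contain the polynomial of a common retained shape. By (F1) they have a common point, which defines a safe blend containing $B$. If $Z$ is empty, any retained shape will do. This proves the claim.

For the basic program, choose one safe blend for each atom that lies in one. By (F3), the expected number chosen is $O(\mathbb E(1+\nu)^d)=O(\tau^d)$.

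For the tiled program, call a pixel \emph{light} if it lies in at most $4\mu c_0$ drawn windows. By \eqref{c4} and Markov's inequality, each pixel is light with probability at least $3/4$. The drawn windows involve at most $2\nu$ dyadic squares, any two of which are nested or disjoint. These squares split $D$ into at most $2\nu+1$ classes, according to the smallest square containing a pixel. The pixels of a class lie in the same drawn windows, so a light class splits into at most $2^{4\mu c_0}$ atoms. Choose one safe blend for each light atom that lies in one. The expected number chosen is $O(\tau)$.

In both cases each $x\in X$ is covered with probability at least $1/2$. Give each listed blend twice the probability that a blend with its pixel set is chosen. This is the required fractional cover. $\square$

\medskip
The sampling above is used only in the analysis. The algorithm finds an optimal fractional cover, of weight $v$ say, by linear programming. Regard the safe blends as points in $\R^h$ and normalize their weights. For each $x\in X$, the halfspace $\{p:p(x)\le0\}$ has weight at least $1/v$, so a $(1/v)$-net is a cover. By (F2), it has size $O(v\log2v)$, and size $O(v)$ for disks. Thus $\hat\cR$ has $O(\psi(s))$ blends.

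It remains to check \eqref{sandwich}. If $f(x)\ge1-1/\Gamma$, then $x\in X_\oplus\subset V_\oplus$. Also $g(x)\le1/\Gamma$, so $x\in Z_\ominus$ and $x\notin V_\ominus$. Hence $x\in\hat\cR$.

If $f(x)\le1/\Gamma$ and $x\in V_\oplus$, then $x\notin Z_\oplus$, which gives $g(x)>K/\Gamma$. So $x\in X_\ominus\subset V_\ominus$, and $x\notin\hat\cR$. This proves (ii).

\subsection{Local Sparsity of a Union of Round Shapes}

We now find $O(\phi(s))$ windows, in each of which only a bounded number of shapes matter. Let $P\subset\R^2$ be finite and $L\ge1$. A set $A$ is {\bf $L$-separated} from $P$ if there are a point $o$ and radii $0<r_1\le r_2$ with
\[
A\subset\{x:\ r_1\le|x-o|\le r_2\},\qquad P\cap\{x:\ r_1/L<|x-o|<Lr_2\}=\emptyset .
\]

\begin{lemma}\label{windows}
If $P$ contains no pixel, then $D$ can be partitioned into $O_L(|P|+1)$ windows, each $L$-separated from $P$.
\end{lemma}

\emph{Proof:} Put $L'=L(2L+2)$. Take the pairs of (F5), with lengths $\ell_i=|a_i-b_i|$. Let $\sigma_i$ be the largest of $1,2,4,\dots,2^J$ not exceeding $\ell_i/(4L')$, or $1$ if there is none. Mark all dyadic squares of side $\sigma_i$ that have a pixel within distance $2L'\ell_i$ of $a_i$. This marks $O_L(1)$ squares for each $i$.

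Add $D$ to the marked family and close it under taking the smallest common dyadic ancestor. This at most doubles its size. Each of the four children of a member contains at most one maximal member, because two would have their common ancestor inside that child. Take these children, each with its maximal member removed if it has one, together with the members that are single pixels. The nonempty sets obtained are $O_L(|P|+1)$ windows that partition $D$, and every marked square is a union of them.

For each such window $A$ and all distinct $a,b\in P$, we claim that
\begin{equation}\label{dich}
|a-b|\le\dist(a,A)/L'\qquad\text{or}\qquad|a-b|\ge L'\diam A .
\end{equation}
Take $i$ as in (F5), so that $\ell_i/2\le|a-b|\le3\ell_i/2$. If the first alternative fails, then $A$ has a pixel within distance $2L'\ell_i$ of $a_i$. So $A$ lies in a marked square of side $\sigma_i$. Either $A$ is a single pixel, or $\diam A\le\sqrt2\,\ell_i/(4L')\le|a-b|/L'$. This proves \eqref{dich}.

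Let $\delta=\dist(P,A)>0$. Let $\omega=\diam A$, or a sufficiently small positive number if $A$ is a single pixel.

If $\delta\ge(2L+1)\omega$, choose $o$ at distance $\omega$ from $A$, and take $r_1=\omega$ and $r_2=2\omega$. Every point of $P$ is at distance at least $2L\omega$ from $o$.

Otherwise let $o$ be a point of $P$ nearest to $A$, and take $r_1=\delta$ and $r_2=\delta+\omega<(2L+2)\omega$. By \eqref{dich}, every other point of $P$ is within $r_1/L$ of $o$ or at least $Lr_2$ from it. $\square$

\begin{lemma}\label{local}
Let $U$ be a union of at most $s$ $\rho$-round dictionary shapes, and let $L=200\rho+5$. There is a set $P$ of $O(\phi(s))$ points, none of them a pixel, with the following property. Whenever $A\subset D$ is $L$-separated from $P$, at most $24$ of these shapes cover $A\cap U$.
\end{lemma}

\emph{Proof:} Translate the shapes by small generic vectors, so that boundaries cross transversally and no three meet. No pixel lies on a boundary, so this does not change which pixels each shape contains.

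Order the shapes at random, and let $U_i$ be the union of the first $i$, with $U_0=\emptyset$. A vertex of $U_i$ that is not a vertex of $U_{i-1}$ lies on the boundary of the $i$-th shape. Given the set of the first $i$ shapes, each vertex of $U_i$ does so with probability $2/i$. The expected total number of distinct vertices of all the $U_i$ is therefore at most
\[
\sum_{i\le s}O(\phi(i)/i)=O(\phi(s)).
\]
Fix an order that achieves this bound. Let $P$ consist of all these vertices and the two endpoints of a diameter of each shape. All these points lie on boundaries, so none is a pixel.

Let $A$ be $L$-separated from $P$, and move $o$ to the origin. The annulus containing $A$ is a union of six sectors congruent to
\[
W=\{x:\ r_1\le|x|\le r_2,\ |\arg x|\le30^\circ\}.
\]
It suffices to cover $W\cap U$ by four shapes. Put
\[
v_0=(r_1/4,0),\qquad v_\pm=v_0+(2r_2,\pm2r_2).
\]
Let $\Omega$ be the open disk with center $v_0+(2r_2,0)$ and radius $2r_2+r_1/8$. It contains $v_0,v_+,v_-$.

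For $x\in W$ we have $x_1-r_1/4\ge(\sqrt3/2-1/4)|x|$ and $|x_2|\le|x|/2$. Hence $|\arg(x-v_0)|<40^\circ$, and $W$ lies in the triangle $v_0v_+v_-$. Moreover
\[
W\subset\Omega\subset\{x:\ r_1/8<|x|<5r_2\},
\]
so $\Omega$ contains no point of $P$.

\smallskip
\emph{Step 1: every shape $\cS$ that meets $\Omega$ has rolling radius at least $200r_2$.} If both chosen endpoints of $\cS$ were within $r_1/L$ of the origin, then $\cS$ would lie within $3r_1/L<r_1/8$ of the origin and would miss $\Omega$. So one endpoint is at distance at least $Lr_2$. This gives $\diam\cS\ge(L-5)r_2=200\rho r_2$.

\smallskip
\emph{Step 2: every shape $\cS$ that meets $W$ contains one of $v_0,v_+,v_-$.} Let $x\in\cS\cap W$. By (R1), $\cS$ contains a disk of radius $100r_2$ with $x$ on its boundary. Let $e$ be the inward unit normal of this disk at $x$.

The sides $v_0v_\pm$ subtend angles of at most $175^\circ$ at $x$, because $\angle xv_0v_\pm\ge5^\circ$. The side $v_+v_-$ has length $4r_2$ and its line is at distance at least $r_2$ from $x$, so it subtends at most $2\arctan2<175^\circ$. Hence, for some corner $v$ of the triangle, the angle between $v-x$ and $e$ is at most $87.5^\circ$. Since $\cos87.5^\circ>1/25$ and $|v-x|\le4r_2$,
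\[
|v-x|^2\le200r_2\langle v-x,e\rangle .
\]
This says that $v$ lies in the disk.

\smallskip
\emph{Step 3: if $\Omega\not\subset U_i$, then each component $V$ of $U_i\cap\Omega$ equals $\cS\cap\Omega$ for one of the first $i$ shapes $\cS$.} Since $\Omega$ is connected and $V\ne\Omega$, the component $V$ contains a point $q\in\partial U_i$. Say $q\in\partial\cS$. By Step 1 and (R2), the arc $\partial\cS\cap\Omega$ is connected.

Consider the points of this arc that lie in none of the other $i-1$ shapes. They form a relatively open set. This set contains $q$, because $q$ is not a vertex. It is also relatively closed, because a limit point lies on $\partial U_i$ and cannot be a vertex. So the whole arc misses the other shapes.

Therefore $\cS\cap\Omega$ is open and closed in $U_i\cap\Omega$. It is connected by (R2), so it equals $V$.

\smallskip
By Steps 2 and 3, if $\Omega\not\subset U_i$, then every component of $U_i\cap\Omega$ that meets $W$ contains one of $v_0,v_+,v_-$. So at most three shapes cover $W\cap U_i$. Take the largest $i$ with $\Omega\not\subset U_i$. If it is the last index, we are done. Otherwise $W\subset U_{i+1}$, and these shapes together with the $(i+1)$-st cover $W$. $\square$

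\subsection{Feasibility of Every Composition}\label{feas}

Let $\cR=U_\oplus\setminus U_\ominus$ be an $s$-composition.

For the basic program, put $y_t=1$ on its shapes, with their signs. Assign each pixel of $U_\ominus$ to one subtracted shape containing it, and each pixel of $\cR$ to one added shape containing it. Let $z_t(x)$ indicate this assignment, and set all other variables to zero.

For the tiled program, apply Lemma~\ref{local} to $U_\oplus$ and to $U_\ominus$. Apply Lemma~\ref{windows} to the union of the two point sets. This gives $O(\phi(s))$ windows. In each window $A$, at most $24$ added shapes cover $A\cap U_\oplus$, and at most $24$ subtracted shapes cover $A\cap U_\ominus$.

Take a cylindrical decomposition of the at most $48$ polynomials selected for $A$. It splits the $x_1$-axis into a bounded number of points and intervals, over each of which the real roots in $x_2$ have constant number and order. No pixel is a root. Thus $A$ splits into at most $c_0$ tiles, for a constant $c_0$, on each of which all the selected polynomials have constant sign. The total number of tiles is at most $c_1\phi(s)$ for a constant $c_1$.

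Give weight one to one index for each tile, and weight zero to all other indices. If the tile lies in a selected subtracted shape, use that shape and $\cT_\ominus$. Otherwise, if it lies in a selected added shape, use that shape and $\cT_\oplus$. Otherwise use $\cT_0$. Then \eqref{c4} holds.

In both programs, $f=\chi_\cR$ and $g=\chi_{U_\ominus}$, and \eqref{c1} and \eqref{c2} hold. Each left side of \eqref{c3} is $0$ or $1$. If the first is $1$, then $x'\in U_\oplus$, so $f(x')+g(x')=1$. If the second is $1$, then $x'\in U_\ominus$, so $g(x')=1$. Hence \eqref{c3} holds, and the proof is complete.

\section{Proof of Theorem \ref{rec}}

Write $e=e_s(\Sigma)$, and define
\[
\mathcal U=\{0\}\cup\Big\{\frac{f-\chi_\Sigma}{\|f-\chi_\Sigma\|_1^{1/2}}:\ f\in\cP_s,\ f\ne\chi_\Sigma\Big\},
\qquad F(\xi)=\sup_{u\in\mathcal U}|\langle\xi,u\rangle| .
\]
Since $|f-\chi_\Sigma|\le1$, the set $\mathcal U$ lies in the Euclidean unit ball. We first bound the error of $\mathrm{Fit}$ in terms of $F$, and then bound $F$.

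Let $Y=\chi_\Sigma+\xi$ for an arbitrary $\xi$. For $f\in\cP_s$,
\[
\langle1-2Y,f-\chi_\Sigma\rangle=\|f-\chi_\Sigma\|_1-2\langle\xi,f-\chi_\Sigma\rangle .
\]
Let $\hat f$ be the minimizer of the program, and put $a=\|\hat f-\chi_\Sigma\|_1$. By Theorem~\ref{main}(i) we may compare $\hat f$ with an $s$-composition closest to $\Sigma$. This gives
\[
a-2F(\xi)\sqrt a\le e+2F(\xi)\sqrt e,
\]
so $\sqrt a\le\sqrt e+2F(\xi)$. By \eqref{pointwise},
\begin{equation}\label{oracle}
|\mathrm{Fit}(Y)\triangle\Sigma|\le\Gamma a\le2\Gamma e+8\Gamma F(\xi)^2 .
\end{equation}

Put $E_t=T_t\setminus\Sigma$ for $t\in\cT_\oplus$, and $E_t=T_t\cap\Sigma$ for all other $t$. By \eqref{c4},
\[
f-\chi_\Sigma=\sum_{t\in\cT_\oplus}y_t\chi_{E_t}-\sum_{t\notin\cT_\oplus}y_t\chi_{E_t},
\qquad\|f-\chi_\Sigma\|_1=\sum_ty_t|E_t| .
\]
The Cauchy--Schwarz inequality gives $\sum_ty_t|E_t|^{1/2}\le(\tau\|f-\chi_\Sigma\|_1)^{1/2}$. Hence
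\begin{equation}\label{width}
F(\xi)\le\sqrt\tau\,\max_{t:\,E_t\ne\emptyset}\frac{|\langle\xi,\chi_{E_t}\rangle|}{|E_t|^{1/2}} .
\end{equation}

For (a), a Gaussian union bound shows that the maximum in \eqref{width} is at most $\sigma\sqrt{2\log(2N|\cT|)}$ with probability at least $1-1/N$. Since $\log(2N|\cT|)=O(\Lambda)$ and $\tau=O(\phi(s))$, the claim follows from \eqref{oracle}.

For (b), note that \eqref{width} gives $\omega(\mathcal U)=O(\sqrt{\phi(s)\Lambda})$. Let $\mathcal V$ consist of zero and the normalizations of all nonzero vectors $\chi_\Sigma-\chi_\cR$, where $\cR$ is empty or a possible output of the rounding. An output consists of $O(\psi(s))$ blends from a list of size $O(N^h)$. Thus $\log|\mathcal V|=O(\psi(s)\Lambda)$, and
\[
\omega\big((\mathcal U+\mathcal V)\cup(\mathcal U-\mathcal V)\big)=O(\sqrt{\psi(s)\Lambda}).
\]
Put $\epsilon=(288\Gamma)^{-1/2}$. By (F6), with probability at least $1-2e^{-cm}$, the matrix $\Phi$ changes the norm of each vector $u\pm v$, with $u\in\mathcal U$ and $v\in\mathcal V$, by at most $\epsilon$. It therefore changes the squared norm by at most $5\epsilon$. By polarization,
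\[
|\langle(\Phi^T\Phi-I)v,u\rangle|\le3\epsilon,\qquad\|\Phi u\|_2\le2\qquad(u\in\mathcal U,\ v\in\mathcal V).
\]

Let $a_i=|\cR_i\triangle\Sigma|$. The input to the next step is $\chi_\Sigma+\xi$, where
\[
\xi=(\Phi^T\Phi-I)(\chi_\Sigma-\chi_{\cR_i})+\Phi^Tw .
\]
So $F(\xi)\le3\epsilon\sqrt{a_i}+2\|w\|_2$, and \eqref{oracle} yields
\[
a_{i+1}\le a_i/2+2\Gamma e+64\Gamma\|w\|_2^2 .
\]
Since $a_0\le N$, the final error is at most $1/2+4\Gamma e+128\Gamma\|w\|_2^2$. The error is an integer, so it is either zero or at most twice the sum of the last two terms. This proves the stated bound.

There are at most $(2n+1)^s$ $s$-compositions. A union bound, with $C$ increased and $c$ decreased, gives the simultaneous statement.

\section{Proof of Theorem \ref{hard}}

Set cover is NP-hard to approximate within any constant \cite{RS}. Vertex cover in cubic graphs is NP-hard to approximate within some factor $1+\epsilon_0$ \cite{AK}.

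In each reduction, $W$ is the number of sets, or of vertices. Certain pixels are \emph{required}, with $\Delta=-W$, and others are \emph{costly}, with $\Delta=1$. We call these the weighted pixels, and put $\Delta=0$ elsewhere. We always take $s=n$. All coordinates are polynomially bounded integers, so the construction can be translated into a grid of polynomial size. The arguments tolerate an exponentially small change of the constant terms, which keeps all pixels off the boundaries.

For (a) and (b), represent a positive integer $t$ by the pixel $(Ht,t^2)$. To a quartic $q(t)=t^4+q_3t^3+q_2t^2+q_1t+q_0$ associate
\[
p(x_1,x_2)=x_1^2+x_2^2-H^2x_2+\frac{q_3}{H}x_1x_2+q_2x_2+\frac{q_1}{H}x_1+q_0 .
\]
Then $p(Ht,t^2)=q(t)$. The coefficients of our quartics will be polynomially bounded. For a polynomially large integer $H$, each $\{p\le0\}$ is then an ellipse of aspect ratio at most $2$ that contains the pixel $(0,1)$.

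Declare $(0,1)$ required. It lies in every blend. Hence a composition with misfit less than $W$ contains all required pixels and subtracts nothing.

\subsection*{Part (a)}

Give the elements and sets of a set cover instance distinct positive integers. Elements are required and sets are costly. For each element $e$ and each set $F$ containing it, use the quartic
\[
(t-t_e)^2(t-t_F)^2-1/2 .
\]
Among the elements and sets, its ellipse contains exactly $e$ and $F$.

A set cover gives a composition whose misfit is at most the size of the cover. Conversely, if a composition has misfit less than $W$, its costly pixels form a cover. If its misfit is at least $W$, take all the sets. Either way we obtain a cover of size at most the misfit, which proves (a).

\subsection*{Part (b)}

Orient a cubic graph so that every in-degree is at most two. To do so, join a new vertex to all vertices and follow an Euler tour of the resulting connected graph, whose degrees are even. Place the $i$-th vertex at $3i$ and its incoming edges at $3i\pm1$. Vertices are costly and edges are required.

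Consider an edge at position $e$, with head at $a$ and tail at $u$. The quartic $(t-u)^2(t-a)(t-e)$ vanishes at $u,a,e$. It is at least $2$ at all other integers, because $|a-e|=1$. Form two dictionary quartics by adding $\eta\pi(t)$, where $\pi$ is the polynomial of degree at most two with
\[
\big(\pi(u),\pi(a),\pi(e)\big)=(-2,1,-\eta)\qquad\text{or}\qquad(1,-2,-\eta).
\]
For all $\eta\le1$, the absolute values of the dictionary quartics at the weighted integers have a polynomial bound $B\ge1$. Choose an inverse-polynomial $\eta<1/(4B)$, so small that both quartics of each edge are at least $1$ at every weighted integer other than its $u,a,e$.

The two ellipses contain the edge together with one of its endpoints. So the optimal misfit is at most the size of a minimum vertex cover.

Now let a blend, with quartic $q$, contain $e$. Let $\lambda$ be the weight it puts on the shapes of other edges. Then $0\ge q(e)\ge\lambda-\eta^2$, and therefore
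\[
q(u)+q(a)\le-(1-\lambda)\eta+2B\lambda\le-(1-\eta^2)\eta+\eta/2<0 .
\]
So the blend contains an endpoint of the edge. As in (a), every composition of blends yields a vertex cover of size at most its misfit. This proves (b).

\subsection*{Part (c)}

Give the elements and sets of a set cover instance distinct points $a_i=(i,i^2)$, for $1\le i\le r$. No three are collinear. Put $G=4r^3$, and make $Q^2$ copies of the configuration, at the positions $Gz+a_i$ with $z\in\{1,\dots,Q\}^2$. Elements are required and sets are costly in every copy.

For each incidence $e\in F$, let $v=a_F-a_e$, and take all the distinct lines
\[
\ell(x)=\det(v,\,x-Gz-a_e)=0 .
\]
There are at most $3r^2Q$ of them per incidence, so the total number $n$ of lines is at most $3r^4Q$. At a weighted pixel,
\[
\ell(Gz'+a_i)=G\det(v,z'-z)+\det(v,a_i-a_e),
\]
and the last term is smaller than $G$ in absolute value. Hence a line meets each copy either in nothing or in exactly its pair $\{e,F\}$. The copies lie in disjoint boxes, so these pairs do not interleave along the line.

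Let $B$ exceed $|x|^4$ at all weighted pixels. In the plane, use the ellipses defined by
\[
p_\ell(x)=|x|^2+B\big(2n\ell(x)^2-1\big).
\]
In $\R^3$, move each weighted pixel $x$ to $(Hx,|x|^2)$ and use
\[
p_\ell(X,Z)=|X|^2+Z^2-H^2Z+B\big(2n\ell(X/H)^2-1\big).
\]
For a polynomially large $H$, these are ellipsoids of aspect ratio at most $2$, and
\[
p_\ell(Hx,|x|^2)=|x|^4+B\big(2n\ell(x)^2-1\big).
\]

In both cases, the shape of $\ell$ contains exactly the weighted pixels on $\ell$. If the minimum set cover has size $\kappa$, choose for each element a set of that cover containing it, and use all lines of the chosen incidences. This gives misfit at most $\kappa Q^2$.

A blend puts weight at least $1/n$ on some $\ell$. Since $\ell$ takes integer values at weighted pixels, the blend is positive at all those off this line. Its polynomial is also a convex function of $x$. So its weighted pixels form an interval along one dictionary line, and it splits at most two of the pairs on that line.

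We may assume $\epsilon<1$. Choose $Q$ polynomial in $r$ with $Q^\epsilon\ge36r^8$. Then $s^{2-\epsilon}$ blends split pairs in at most
\[
2(3r^4Q)^{2-\epsilon}\le Q^2/2
\]
copies. In every other copy, each blend contains either nothing or an incidence pair. If the misfit in such a copy is less than $W$, then no subtracted blend meets the copy, and the costly pixels in the composition form a set cover. Thus each such copy yields a cover of size at most its misfit.

A total misfit of at most $\gamma\kappa Q^2$ therefore yields a cover of size at most $2\gamma\kappa$. This proves (c).

\end{document}
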